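# Parallel-in-Time Solution of 2-D Space-fractional Diffusion Equations on Unstructured Meshes in Nearly Linear Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear finite element discretization, in space and time, of two-dimensional diffusion equations with constant coefficients and Riesz derivatives of possibly different orders $2\beta,2\gamma\in(1,2)$. The spatial mesh is any quasi-uniform triangulation of a Lipschitz polygon with $M$ elements, and the temporal mesh is any partition with $N$ steps. We prove that the scheme can be solved to accuracy $\delta$, relative to the data, in $O(NM\log^c(M/\delta))$ operations and parallel depth $O(\log(2N)\log^c(M/\delta))$. This follows a set-up of $O(M\log^c(M/\delta))$ operations, for which no depth bound is claimed. The mesh need not be structured or aligned with the directions of differentiation. The main tool is a square-root rank bound for Schur complements of systems that are coercive in only one direction. All bounds refer to exact arithmetic, and the absolute exponent $c$ is not optimized.

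## 1 Introduction

Fractional derivatives model transport by long jumps, whose statistics may differ from one direction to another. We consider the space-fractional diffusion equation (SFDE)

$$
\frac{\partial u}{\partial t}=K_x\frac{\partial^{2\beta}u}{\partial|x|^{2\beta}}+K_y\frac{\partial^{2\gamma}u}{\partial|y|^{2\gamma}}+f\quad\text{in }\Omega\times(0,T],\tag{1.1}
$$

with given initial data and $u=0$ outside a bounded Lipschitz polygon $\Omega$. The constants $K_x,K_y$ are positive, and the Riesz derivatives have symbols $-|\xi|^{2\beta}$ and $-|\eta|^{2\gamma}$. After exchanging the axes if necessary, we assume $1/2<\gamma\le\beta<1$.

Yue, Shu, Xu, Bu and Pan [1] discretized (1.1) on a rectangle by linear finite elements (FE) in space and time. Seeking an optimally scaling solver, they applied multigrid reduction in time (MGRIT) [2] on uniform and nonuniform temporal partitions. Their analysis concerns two levels and measures work in spatial solves. These solves are done by conjugate gradients and use the Toeplitz structure of a uniform triangulation. Other fast solvers for SFDEs also rest on a Cartesian grid, including rank-structured methods [3], multigrid [4], and sine-transform and parallel-in-time preconditioners [5, 6].

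Unstructured meshes have been used for SFDEs in [7, 8]. To our knowledge, no nearly linear complexity bound has been published for them. There are three obstacles.

* The stiffness matrix typically has of order $M^{3/2}$ nonzero entries. It is not Toeplitz, and its kernel is concentrated on lines, so it is not smooth away from the diagonal.
* At the mesh scale $h$, the ratio of the two diffusion terms is $(K_y/K_x)h^{2(\beta-\gamma)}$. For unequal orders the problem therefore becomes arbitrarily anisotropic under refinement, along a direction that the mesh does not follow. This is a known difficulty even for second-order equations; see the two-level analysis on rotated uniform grids in [9] and the discussion in [10].
* The time discretization is the Crank–Nicolson scheme, which hardly damps stiff modes, and the step sizes are arbitrary.

The aim of this paper is to overcome all three. Theorem 2.1 gives nearly linear total work, including all spatial operations, and polylogarithmic depth after the set-up. It holds on every quasi-uniform triangulation and every temporal partition.

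The central step is a rank estimate. Consider a bounded sparse system on a planar grid that satisfies a Poincaré inequality in the $x$-direction only. We show that the Schur complement of a vertical strip of width $L$ has off-diagonal numerical rank $O(\sqrt L)$, up to logarithms. This is just enough for a nearly linear solver: the cost per strip is quadratic in the rank, and the number of strips is proportional to $1/L$. We then prove that the fractional stiffness matrix is equivalent, up to logarithms, to a Schur complement of such a sparse system.

Several ingredients are known. The elimination is a form of cyclic reduction with hierarchical matrices [11, 12]. Iterating a finite-rank estimate over nested regions is the device of Bebendorf and Hackbusch [13]; their rank bounds depend on the ellipticity ratio, a dependence studied further in [14]. Our averaging over neighbouring cuts is reminiscent of the area-law proof in [15]. We also use auxiliary spaces [16], anisotropic scale splittings [17] and the interaction lists of the fast multipole method [18]. In time we use the Peaceman–Rachford iteration [19] rather than MGRIT. A different time-parallel solver, for backward Euler with a given spatial preconditioner, is analyzed in [20].

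Section 2 gives the scheme and the main theorem. Section 3 presents the strip elimination and its rank analysis, and Section 4 applies it to the fractional operator. Section 5 treats the time-parallelization and completes the proof. Section 6 concludes.

## 2 Space-time FE discretization on unstructured meshes

Let $\mathcal T_h$ be a conforming triangulation of $\Omega$ with $M\ge2$ triangles and maximal diameter $h$. We assume quasi-uniformity: every triangle contains a disc of radius $h/\vartheta$. Let $V_h$ be the space of continuous piecewise linear functions that vanish on $\partial\Omega$, extended by zero. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and set

$$
a(u,v)=\int_{\mathbb R^2}\big(K_x|\xi|^{2\beta}+K_y|\eta|^{2\gamma}\big)\,\hat u\,\overline{\hat v}\,d\xi\, d\eta ,
$$

with the unitary Fourier transform. For any symmetric form we abbreviate $a(v)=a(v,v)$.

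Let $0=t_0<\dots<t_N=T$ be arbitrary and put $\tau_k=t_k-t_{k-1}$. With continuous piecewise linear trial functions and piecewise constant test functions in time, as in [1], the nodal values $U_k\in V_h$ satisfy

$$
(U_k-U_{k-1},v)+\frac{\tau_k}{2}\,a(U_k+U_{k-1},v)=\tau_k(f_k,v),\qquad v\in V_h.\tag{2.1}
$$

Here $f_k\in V_h$ is the $L^2$ projection of the mean of $f$ over $(t_{k-1},t_k)$. The input consists of the mesh, the partition, $U_0$ and the load vectors.

We count exact operations on real numbers, including comparisons and real powers. A QR or singular value decomposition of an $m\times k$ matrix, $k\le m$, is charged $O(mk^2)$ operations. The *depth* is the length of the longest chain of dependent operations. Prefix sums and first-order scalar linear recurrences of length $N$ take $O(N)$ operations in depth $O(\log 2N)$ [21].

**Theorem 2.1.** *Let $1/2<\gamma\le\beta<1$ and $K_y\le\Theta K_x$, and let $\mathcal T_h$ be quasi-uniform. There are an absolute constant $c$ and a deterministic algorithm with the following properties, for every $0<\delta<1/2$.*

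1. *Its set-up takes $O(M\log^c(M/\delta))$ operations and does not involve the temporal partition or the data.*
2. *For any temporal partition and any data, it then computes $\tilde U_1,\dots,\tilde U_N$ with*
$$
\max_k\|\tilde U_k-U_k\|\le\delta\Big(\|U_0\|+\big(T\sum_k\tau_k\|f_k\|^2\big)^{1/2}\Big)
$$
*in $O(NM\log^c(M/\delta))$ operations and depth $O(\log(2N)\log^c(M/\delta))$.*

*The implied constants depend only on $\Omega,\vartheta,\beta,\gamma,\Theta$ and $K_xT$.*

**Remark 2.2.** The output has of order $NM$ entries, so the work is optimal up to logarithms. The bounds are uniform as $K_y/K_x\to0$. They do not involve the smallest time step or any ratio of time steps.

Rescaling time, we assume $K_x=1$ from now on. The symbols $\lesssim$ and $\asymp$ denote bounds up to constants of the kind allowed in Theorem 2.1. In Section 3 all implied constants are absolute.

## 3 Strip elimination and its rank analysis

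Let $n=2^p$ with $p\ge1$. Unknowns are attached to cells $(i,j)\in\mathbb Z^2$, where $i$ is the column and $j$ the row. A cell with $1\le i,j\le n-1$ holds at most $d$ unknowns, and all other cells are empty. Consider a quadratic form

$$
b=\sum_{0\le i,j<n}b_{ij},
$$

where $b_{ij}$ is positive semidefinite and involves only the four cells $\square_{ij}=\{i,i+1\}\times\{j,j+1\}$. Define the row energies

$$
e_j=\sum_i b_{ij},\qquad \bar e_j=\sum_{|k-j|\le2}e_k ,
$$

with $e_j=0$ unless $0\le j<n$. Let $|u|$, $|u|_j$ and $|u|_{\square_{ij}}$ be the Euclidean norms over all cells, over row $j$ and over $\square_{ij}$. For some $\Lambda\ge1$ we assume the following.

**(A1)** $b_{ij}(u)\le\Lambda|u|^2_{\square_{ij}}$.

**(A2)** For all integers $j$ and $\ell\ge1$, if $u$ vanishes in every cell $(i,k)$ with $i\in\ell\mathbb Z$ and $|k-j|\le1$, then $|u|_j^2\le\Lambda\ell^2\,\bar e_j(u)$.

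Assumption (A2) is a Friedrichs inequality along rows. Nothing is assumed about coercivity along columns or about the signs of the matrix entries.

Taking $\ell=n$ in (A2) gives $|u|^2\le5\Lambda n^2b(u)$. Adding $(\Lambda n^2)^{-1}|u|^2_{\square_{ij}}$ to every $b_{ij}$ therefore increases $b$ by a factor of at most 21. We make this modification and double $\Lambda$. Then (A1) and (A2) persist, and

$$
b_{ij}(u)\ge\lambda|u|^2_{\square_{ij}},\qquad\lambda=(\Lambda n^2)^{-1}.\tag{3.1}
$$

### 3.1 The elimination algorithm

A *strip* of width $L\in\{1,2,4,\dots,n\}$ is a set of columns $X=[i_0,i_0+L]\subset[0,n]$ with $i_0\in L\mathbb Z$. Let $b_X$ be the sum of the $b_{ij}$ with $i_0\le i<i_0+L$. Let $S_X$ be its Schur complement on the two outer columns, obtained by minimizing over the interior columns. By (A1) and (3.1),

$$
\lambda I\le S_X\le4\Lambda I.\tag{3.2}
$$

Consider a symmetric matrix indexed by the unknowns of at most three columns. For each dyadic interval $J\subset\{0,\dots,n-1\}$ of rows with halves $J',J''$, call $J'\times J''$ a *sibling block*. The matrix is *$r$-hierarchical* if every sibling block is stored as a product of rank at most $r$. The diagonal blocks of single rows are stored densely. The ranks $r_L$ below are specified in Lemma 3.3.

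**Algorithm 1** (strip elimination). Put $\tilde S_X=S_X=b_X$ for the strips of width 1. For $L=2,4,\dots,n$ and every strip $X$ of width $L$, with halves $X',X''$, do the following.

*Step 1.* Form $Z_X=\tilde S_{X'}+\tilde S_{X''}$ on the two outer columns and the centre column of $X$.

*Step 2.* Eliminate the centre column, obtaining the Schur complement $\hat S_X$.

*Step 3.* Replace each sibling block of $\hat S_X$, and its transpose, by a best approximation of rank $r_L$. Call the result $\tilde S_X$.

### 3.2 Implementation details

We use the subscripts $c$ and $o$ for the centre column and the outer columns.

**Lemma 3.1.** *Let $Z$ be positive definite and $r$-hierarchical, with $r\ge d$. Steps 2 and 3 can be carried out in $O(dnr^2p^3)$ operations. Afterwards $Z$ and $Z_{cc}^{-1}$ can be applied in $O(dnrp)$ operations and depth $O(\log(dn))$.*

*Proof.* Let $Z^J$ be the principal submatrix on the rows in $J$. Then $Z^J=D+YCY^T$, where $D=\operatorname{diag}(Z^{J'},Z^{J''})$ and $Y$ has $O(\min(r,d|J|))$ columns. Put

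$$
W=D_{cc}^{-1}Y_c,\qquad \hat C=C(I+Y_c^TWC)^{-1},\qquad \hat Y=Y_o-D_{oc}W .
$$

The inverse in $\hat C$ exists because $D_{cc}$ and $Z^J_{cc}$ are nonsingular. Woodbury's formula gives

$$
(Z^J_{cc})^{-1}=D_{cc}^{-1}-W\hat CW^T,\qquad \operatorname{Schur}(Z^J)=\operatorname{Schur}(D)+\hat Y\hat C\hat Y^T.
$$

By recursion, $Z_{cc}^{-1}$ and $\operatorname{Schur}(Z)$ are sums over all dyadic $J$ of matrices of rank $O(r)$ supported on $J\times J$. The same holds for $Z$, and the bounds for the applications follow.

Computing $W$, $\hat C$ and $\hat Y$ from the representations on $J'$ and $J''$ costs $O(d|J|r^2p)$. A sibling block of $\operatorname{Schur}(Z)$ receives contributions only from $J$ and its ancestors. It is thus available as a product of rank $O(rp)$, and is truncated in $O(d|J|r^2p^2)$ operations. Summing over $J$ proves the claim. ∎

### 3.3 Rank and convergence analysis

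Fix a strip $X$ of width $L$, and let $\mathcal U$ be the space of vectors supported in its interior columns. For $t\ge0$ put $E_t=\sum_{k\ge t}e_k$. Define

$$
\mathcal H_t=\{u\in\mathcal U\text{ supported in rows}\ge t:\ b(u,\varphi)=0\text{ for all }\varphi\in\mathcal U\text{ supported in rows}>t\}.
$$

By (3.1), $E_t$ is positive definite on $\mathcal H_t$. For $s\ge t$, restriction to the rows $\ge s$ maps $\mathcal H_t$ into $\mathcal H_s$. Set

$$
\ell=\lceil\sqrt L\rceil,\qquad w=1+\lceil80\Lambda\ell\rceil,\qquad q=6d(L/\ell+1).
$$

**Lemma 3.2.** *The inequality $E_{t+w}\le\frac14E_t$ holds on a subspace of $\mathcal H_t$ of codimension at most $q$.*

*Proof.* Diagonalize $E_{t+w}$ with respect to $E_t$ on $\mathcal H_t$. Let $V$ be spanned by the eigenvectors with eigenvalue greater than $1/4$, and let $k=\dim V$. We must show that $k\le q$.

Take $u\in V$ and $t+2\le s\le t+w$. Let $\varphi$ be the part of $u$ in the rows $\ge s$. Then

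$$
0=b(u,\varphi)=E_s(u)+e_{s-1}(u,\varphi).
$$

By (A1) we have $e_{s-1}(\varphi)\le2\Lambda|u|_s^2$. The Cauchy–Schwarz inequality therefore gives

$$
E_s(u)\le\big(2\Lambda\,e_{s-1}(u)\big)^{1/2}\,|u|_s .
$$

On $\mathcal U$, the vanishing requirement in (A2) for row $s$ imposes at most $3d(L/\ell+1)=q/2$ linear conditions. If $u\in V$ satisfies them, then

$$
\tfrac14E_t(u)\le E_{t+w}(u)\le E_s(u)\le2\Lambda\ell\,\bar e_s(u).
$$

Hence the trace of the nonnegative form $\bar e_s$ on $V$, taken with respect to $E_t$, is at least $(k-q/2)/(8\Lambda\ell)$.

There are $w-1$ values of $s$, and $\sum_s\bar e_s\le5E_t$. Summing the traces yields

$$
(w-1)(k-q/2)\le40\Lambda\ell\,k\le(w-1)k/2 .
$$

Thus $k\le q$. ∎

**Lemma 3.3.** *Let $m\ge1$ be an integer and put*
$$
r_L=\lceil mq\rceil+2d(mw+1)=O(md\Lambda\sqrt L).
$$
*For every $t\ge0$, the block of $S_X$ that couples the rows $<t$ to the rows $\ge t$ is within $4\Lambda\,2^{-m}$, in the spectral norm, of a matrix of rank at most $r_L$.*

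*Proof.* Let $g$ be data on the outer columns, supported in the rows $<t$. Let $g^*$ be its $b_X$-minimizing extension, and let $u$ be the part of $g^*$ in the rows $\ge t$. Since $u$ vanishes on the outer columns, we have $u\in\mathcal H_t$ and

$$
E_t(u)\le b_X(g^*)\le4\Lambda|g|^2 .
$$

Apply Lemma 3.2 successively at $t,t+w,\dots,t+(m-1)w$. For $g$ in a subspace of codimension at most $mq$, this gives $E_{t+mw}(u)\le4^{-m}E_t(u)$.

Let $g'$ be data on the outer columns, supported in the rows $>t+mw$ and extended by zero. Then $S_X(g,g')=b_X(g^*,g')$, and only the terms $b_{ik}$ with $k\ge t+mw$ contribute. For $g$ in the above subspace,

$$
|S_X(g,g')|\le E_{t+mw}(u)^{1/2}\,b_X(g')^{1/2}\le4\Lambda\,2^{-m}|g|\,|g'| .
$$

The omitted rows $t,\dots,t+mw$ hold at most $2d(mw+1)$ outer unknowns. ∎

**Theorem 3.4.** *Let $B$ be the matrix of a form that satisfies (A1) and (A2). In $O(n^2d^3\Lambda^2\log^8(\Lambda n))$ operations one can factorize a symmetric matrix $\tilde B$ with*
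$$
\tfrac12B\le\tilde B\le32B .
$$
*Each application of $\tilde B^{-1}$ takes $O(n^2d^2\Lambda\log^3(\Lambda n))$ operations in depth $O(\log^2(dn))$.*

*Proof.* Run Algorithm 1 on the modified form, whose matrix we call $B_1$. Thus $B\le B_1\le21B$. Put

$$
\kappa=4\Lambda/\lambda,\qquad m=\lceil2+p\log_2(1+\kappa p)\rceil,\qquad \theta_s=\big((1+\kappa p)^s-1\big)2^{-m}.
$$

Then $m=O(\log^2(\Lambda n))$, and $\theta_s\le1/4$ for $s\le p$. We claim that

$$
(1-\theta_s)S_X\le\tilde S_X\le(1+\theta_s)S_X\qquad\text{for strips of width }L=2^s.\tag{3.3}
$$

This is clear for $s=0$. Suppose that it holds for $s-1$. Then $Z_X$ is positive definite. Schur complements are monotone and homogeneous, so $\hat S_X$ satisfies (3.3) with $\theta_{s-1}$. In particular $\|\hat S_X-S_X\|\le4\Lambda\theta_{s-1}$.

By Lemma 3.3, truncating a sibling block of $\hat S_X$ causes an error of at most $4\Lambda(\theta_{s-1}+2^{-m})$. The errors on each of the $p$ levels of rows form a block diagonal matrix. Therefore

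$$
\|\tilde S_X-\hat S_X\|\le4\Lambda p\,(\theta_{s-1}+2^{-m})=\lambda(\theta_s-\theta_{s-1}).\tag{3.4}
$$

Together with (3.2), this proves (3.3).

Now define

$$
\tilde B=B_1+\sum_X(\tilde S_X-\hat S_X),
$$

where the sum runs over the strips of width at least 2. A column is an outer column of at most two strips of each width. So (3.4) gives $\|\tilde B-B_1\|\le2\lambda\theta_p\le\lambda/2$. Since $B_1\ge\lambda I$, the spectral bounds follow.

The corrections belonging to $X$ and to wider strips do not involve the centre column of $X$. By induction on the width, Algorithm 1 is therefore an exact block elimination of $\tilde B$, with pivots $(Z_X)_{cc}$ and couplings $(Z_X)_{oc}$. Forward and backward substitution apply $\tilde B^{-1}$, with all strips of one width processed concurrently.

There are $n/L$ strips of width $L$, and $Z_X$ is $2r_L$-hierarchical. By Lemma 3.1, the factorization and the substitution cost, respectively,

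$$
O\Big(\sum_L\frac nL\,dn\,r_L^2\,p^3\Big)=O(n^2d^3\Lambda^2m^2p^4),\qquad O\Big(\sum_L\frac nL\,dn\,r_L\,p\Big)=O(n^2d^2\Lambda mp).
$$

The substitution has depth $O(p\log(dn))$. ∎

## 4 Fast spatial solves for SFDEs

Let $H$ be a large integer, depending only on $\Omega$ and $\vartheta$, which is fixed in Lemma 4.1. Dilate the plane so that $h$ becomes $H$. Translate so that $\Omega\subset(0,\nu)^2$, where $\nu\asymp\sqrt M$ is a power of two. Up to a positive factor, the form $a$ with a mass shift becomes

$$
a_\sigma(v)=\int\big(|\xi|^{2\beta}+\varepsilon|\eta|^{2\gamma}+\sigma\big)|\hat v|^2,\qquad \varepsilon=K_y(h/H)^{2(\beta-\gamma)}\lesssim\nu^{-2(\beta-\gamma)}.\tag{4.1}
$$

We keep these coordinates until Proposition 4.6. The symbol $\approx$ denotes two-sided bounds up to a constant times a fixed power of $\log\nu$.

### 4.1 A sparse model of the fractional energy

Let $\Pi v\in\ell^2(\mathbb Z^2)$ be the sequence of averages of $v$ over the unit squares with integer corners. For an integer $\ell$ put $\Delta^x_\ell v=v(\cdot+\ell,\cdot)-v$, and define $\Delta^y_\ell$ likewise. These differences also act on sequences, and they commute with $\Pi$.

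**Lemma 4.1.** *For $H$ large enough, all $v\in V_h$ and all integers $\ell\ge1$,*

$$
\|\partial_xv\|\lesssim\|\Delta_1^xv\|,\qquad\|\Delta^x_\ell v\|\lesssim\|\partial_xv\|+|\Delta_\ell^x\Pi v| .
$$

*The same holds with $y$ in place of $x$.*

*Proof.* Take $H\ge\max(2\vartheta,10)$. Each triangle contains a disc of radius 2, and $\Delta^x_1v=\partial_xv$ on the concentric unit disc. This proves the first inequality.

For the second, we use the following geometric fact. There is $c_0=c_0(\Omega,\vartheta)>0$ such that, if a point of an edge has distance $\varrho$ from the set of vertices, then no other edge comes within $c_0\varrho$ of that point. Inside $\Omega$ this follows from the minimum angle condition. Across the exterior it follows because $\Omega$ is a Lipschitz polygon.

Write $\Delta^x_\ell v=v'-v$, where $v'$ is piecewise linear on a translated mesh. Tile the plane by squares $R$ of side $H$ with integer corners, and let $3R$ and $5R$ be the concentric enlargements. The number of vertices of the two meshes in $5R$ is bounded in terms of $\vartheta$. So, for large $H$, the horizontal range of $R$ contains a unit interval $[i,i+1]$ at distance at least $c_1H$ from the abscissae of all these vertices. Here $c_1=c_1(\vartheta)\in(0,1)$. Fix $H$ so that also $c_0c_1H\ge6$, and take $x_0\in[i,i+1]$.

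Within $3R$, the breakpoints of $v(x_0,\cdot)$ are then at least 6 apart, and so are those of $v'(x_0,\cdot)$. Consequently the continuous function $g=(v'-v)(x_0,\cdot)$ has no two adjacent linear pieces that are both shorter than 3.

On a piece of length at least 3, each value $|g(y)|$ is bounded by a constant times the absolute averages of $g$ over two consecutive integer unit intervals within distance 3 of $y$. On a shorter piece, $|g|$ is bounded by its values at the endpoints, which belong to long pieces. On the vertical range of $R$ we thus obtain

$$
\sup|g|^2\lesssim\sum_j\Big|\int_j^{j+1}g\Big|^2,
$$

where the sum runs over the vertical range of $3R$.

The integral $\int_j^{j+1}g$ differs from $(\Delta^x_\ell\Pi v)(i,j)$ by at most the $L^2$ norm of $\partial_x(v'-v)$ on that unit square. Moreover,

$$
\|v'-v\|_{L^2(R)}\lesssim\sup|g|+\|\partial_x(v'-v)\|_{L^2(R)} .
$$

Summing the squares over all $R$ proves the claim. The argument is symmetric in $x$ and $y$. ∎

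Define the local form and the lattice form

$$
a_\sigma^{\rm loc}(v)=\|\partial_xv\|^2+\varepsilon\|\partial_yv\|^2+\sigma\|v\|^2,\qquad
\Phi(z)=\int_{[-\pi,\pi]^2}\phi\,|\hat z|^2,
$$

where $\phi=|\xi|^{2\beta}+\varepsilon|\eta|^{2\gamma}+\nu^{-2\beta}$.

**Lemma 4.2.** *For $v\in V_h$ and $\sigma\ge0$ we have $a_\sigma(v)\approx a^{\rm loc}_\sigma(v)+\Phi(\Pi v)$. Moreover,*

$$
a_0^{\rm loc}(v)+\nu^{-2\beta}\|v\|^2\lesssim a_0(v)\lesssim\|v\|^2.\tag{4.2}
$$

*Proof.* Let $\ell$ run over $1,2,4,\dots,\nu$. For a function or a sequence $v$, put

$$
G(v)=\sum_\ell\big(\ell^{-2\beta}\|\Delta^x_\ell v\|^2+\varepsilon\ell^{-2\gamma}\|\Delta^y_\ell v\|^2\big).
$$

For $\alpha\in\{\beta,\gamma\}$ we have $\ell^{-2\alpha}|e^{\mathrm i\ell\xi}-1|^2\lesssim|\xi|^{2\alpha}$ for all real $\xi$. If $1/\nu\le|\xi|\le\pi$, the reverse bound holds for an $\ell$ with $1\le\ell|\xi|\le\pi$. If $|\xi|>\pi$, then $|\xi|^{2\alpha}\le\xi^2$.

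The frequencies below $1/\nu$ are controlled by the terms with $\ell=\nu$. Indeed, the support of $v$ gives $\|\Delta^x_\nu v\|^2=\|\Delta^y_\nu v\|^2=2\|v\|^2$, and the same holds for $\Pi v$. Plancherel's theorem therefore yields

$$
G(v)\lesssim a_0(v)\log\nu,\qquad a_0(v)\lesssim G(v)+a_0^{\rm loc}(v),\qquad G(\Pi v)\approx\Phi(\Pi v).
$$

The lower bound in (4.2) follows from the terms $\ell=1$ and $\ell=\nu$ and from Lemma 4.1. The upper bound is the inverse inequality. Finally, Lemma 4.1 gives

$$
G(\Pi v)\le G(v)\lesssim G(\Pi v)+a^{\rm loc}_0(v).
$$

Combining these estimates proves the equivalence. ∎

We now localize $\Phi$ by auxiliary unknowns. For $\rho\in\{1,\frac12,\dots,\frac1\nu\}$ define $\eta_\rho$ by $\varepsilon\eta_\rho^{2\gamma}=\rho^{2\beta}$. By (4.1),

$$
\rho/\eta_\rho=\big(\varepsilon\rho^{-2(\beta-\gamma)}\big)^{1/(2\gamma)}\lesssim1.\tag{4.3}
$$

Thus, at every scale, the $x$-direction is the stiff one up to a constant. For sequences $z_\rho$ supported in $[-\nu,2\nu]^2$, set

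$$
\Psi_\rho(z)=\rho^{2\beta}\big(|z|^2+\rho^{-2}|\Delta^x_1z|^2+\eta_\rho^{-2}|\Delta^y_1z|^2\big),
$$

$$
b\big(v,(z_\rho)\big)=a^{\rm loc}_\sigma(v)+\Big|\Pi v-\sum_\rho z_\rho\Big|^2+\sum_\rho\Psi_\rho(z_\rho).\tag{4.4}
$$

**Lemma 4.3.** *For all $v\in V_h$ we have $\min_{(z_\rho)}b(v,(z_\rho))\approx a_\sigma(v)$.*

*Proof.* First allow arbitrary $z_\rho\in\ell^2(\mathbb Z^2)$. On $[-\pi,\pi]^2$ the symbol of $\Psi_\rho$ satisfies

$$
\psi_\rho\asymp\rho^{2\beta}\big(1+\xi^2/\rho^2+\eta^2/\eta_\rho^2\big).
$$

Minimizing the last two terms of (4.4) at each frequency gives

$$
\int\Big(1+\sum_\rho\psi_\rho^{-1}\Big)^{-1}|\widehat{\Pi v}|^2 .
$$

Since $s^{2\alpha}\le1+s^2$ for $s\ge0$ and $0<\alpha\le1$, we have $\psi_\rho\gtrsim\phi$ for every $\rho$. Since $\nu^{-2\beta}\le\phi\lesssim1$, at each frequency some $\rho$ satisfies $\rho^{2\beta}\asymp\phi$. For this $\rho$ we have $|\xi|\lesssim\rho$ and $|\eta|\lesssim\eta_\rho$, so $\psi_\rho\lesssim\phi$. It follows that

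$$
\phi^{-1}\lesssim1+\sum_\rho\psi_\rho^{-1}\lesssim\phi^{-1}\log\nu .
$$

The minimum is therefore $\approx\Phi(\Pi v)$.

To impose the support condition, multiply every $z_\rho$ by a cutoff $0\le\chi\le1$. We take $\chi$ equal to 1 on $[0,\nu]^2$, zero outside $[-\nu,2\nu]^2$, and with Lipschitz constant $O(1/\nu)$. The middle term of (4.4) does not increase. Also $\Psi_\rho(\chi z_\rho)\lesssim\Psi_\rho(z_\rho)$, because $1/\nu\le\rho\lesssim\eta_\rho$. Lemma 4.2 completes the proof. ∎

**Lemma 4.4.** *Let $0\le\sigma\lesssim1$. Take as unknowns the nodal values of $v$ and the entries of $\zeta_\rho=\rho^{\beta-1}z_\rho$. Then (4.4) satisfies (A1) and (A2) with $n\asymp\nu$ and $d,\Lambda\lesssim\log\nu$.*

*Proof.* Use square cells of side $3H$ with integer corners. Locate each entry of $\zeta_\rho$ at the centre of its unit square. Each cell holds $O(\log\nu)$ unknowns, and a grid with $n\asymp\nu$ covers them all.

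The form (4.4) is a sum of nonnegative terms belonging to triangles, lattice sites and lattice edges. The unknowns in any one term are at most $2H+1$ apart in each coordinate. We can therefore assign the term to a block $\square_{ij}$ that contains them. In the new unknowns,

$$
\Psi_\rho=\rho^2|\zeta_\rho|^2+|\Delta^x_1\zeta_\rho|^2+(\rho/\eta_\rho)^2|\Delta_1^y\zeta_\rho|^2,\qquad z_\rho=\rho^{1-\beta}\zeta_\rho .
$$

All coefficients are bounded, by (4.3). The sum over $\rho$ in the middle term of (4.4) costs a factor $\log\nu$. This proves (A1).

Suppose now that the unknowns vanish as in (A2). On each horizontal lattice line in row $j$, every $\zeta_\rho$ has zeros spaced $O(\ell)$ apart. The discrete Friedrichs inequality bounds its sum of squares by $O(\ell^2)$ times that of $\Delta^x_1\zeta_\rho$ on the same line. These terms occur in $e_{j-1}+e_j$.

For $v$, let $\Sigma$ be row $j$ widened by $H$ above and below. Let $i\in\ell\mathbb Z$. A triangle that meets the vertical midline of column $i$ inside $\Sigma$ has all its vertices in the cells $(i,k)$ with $|k-j|\le1$. Hence $v$ vanishes on these midlines in $\Sigma$, and

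$$
\|v\|^2_{L^2(\Sigma)}\lesssim\ell^2\|\partial_xv\|^2_{L^2(\Sigma)} .
$$

The left side controls the nodal values in row $j$, because $\Sigma$ contains every triangle with a vertex in that row. Triangles meeting $\Sigma$ have their vertices in the rows $j-1,j,j+1$, so their terms occur in $\bar e_j$. This proves (A2). ∎

### 4.2 Matrix-by-vector multiplication

**Lemma 4.5.** *Let $A$ be the matrix of $a_0$, and let $0<\delta<1/2$. There is a symmetric $\tilde A$ with $(1-\delta)A\le\tilde A\le(1+\delta)A$ that can be set up and applied in $M\log^{O(1)}(M/\delta)$ operations. Each application has depth $\log^{O(1)}(M/\delta)$.*

*Proof.* We treat the $x$-part of the form; the $y$-part is analogous. The Fourier transform of the Riesz kernel shows that the $x$-part equals

$$
\frac{-1}{2\cos(\beta\pi)\Gamma(2-2\beta)}\iiint|x-x'|^{1-2\beta}\,\partial_xu(x,y)\,\partial_xv(x',y)\,dx\,dx'\,dy .
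$$

Assign each triangle to the column of width $3H$ that contains its barycentre.

*Near pairs.* Two triangles contribute only if their vertical ranges overlap. So there are $O(M)$ contributing pairs in equal or adjacent columns. For such a pair, the integral over $x$ and $x'$ is, piecewise in $y$, a combination of four terms $|c_1+c_2y|^{3-2\beta}$. It can be integrated in closed form.

*Far pairs.* Partition the remaining pairs of columns into products $I\times I'$, where $I$ and $I'$ are nonadjacent dyadic intervals of equal length $\ell$ with adjacent parents. Each $I$ has at most three partners $I'$. Let $x_I$ and $x_{I'}$ be their centres. On the triangles assigned to $I$ we have $|x-x_I|\le\frac52H\ell$, and likewise for $I'$, whereas $|x_I-x_{I'}|\ge6H\ell$.

Expand the kernel in $x-x'$ about $x_I-x_{I'}$, and truncate the binomial series at degree $P$. The pointwise error is $O((5/6)^P)$, and symmetry is preserved. The error in the form is at most

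$$
C(5/6)^P\,\nu\,\|\partial_xu\|\,\|\partial_xv\| .
$$

By (4.2), a degree $P=O(\log(M/\delta))$ gives the required relative accuracy.

It remains to apply the polynomial kernels. For a triangle $\omega$ and $0\le k\le P$, put

$$
\mu_{\omega,k}(y)=\int_{\{x:(x,y)\in\omega\}}x^k\,dx,\qquad F_k(y)=\sum_{\omega\text{ assigned to }I}(\partial_xu)|_\omega\,\mu_{\omega,k}(y).
$$

We need the integrals $\int F_k\,\mu_{\omega',k'}\,dy$ for all $k,k'\le P$ and all $\omega'$ assigned to $I'$. Each $\mu_{\omega,k}$ is a polynomial of degree at most $P+1$ on each of at most two intervals, and is zero elsewhere.

During the set-up, sort the ordinates of the vertices of the triangles assigned to $I\cup I'$. Prefix sums of the jumps of the polynomial coefficients give $F_k$ on every resulting subinterval. Further prefix sums give $\int_{-\infty}^yF_k(s)s^j\,ds$ at every sorted ordinate, for all $j\le P+1$. Differences of these values yield the required integrals.

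This costs $P^{O(1)}$ operations per triangle assigned to $I\cup I'$, in depth $O(\log(MP))$. Each triangle takes part in $O(\log M)$ pairs $(I,I')$. ∎

We return to the original coordinates and define $\mathcal A:V_h\to V_h$ by $(\mathcal Au,v)=a(u,v)$. By (4.2), its spectrum lies in an interval $[\lambda_-,\lambda_+]$ with $\lambda_-\asymp1$ and $\lambda_+\asymp h^{-2\beta}\lesssim M$.

**Proposition 4.6.** *Let $0\le\sigma\le2\lambda_+$ and $0<\delta<1/2$. After a set-up of $M\log^{O(1)}(M/\delta)$ operations, $\mathcal Av$ and $(\sigma+\mathcal A)^{-1}v$ can be computed for any $v\in V_h$ with $L^2$ error at most $\delta\|v\|$. Each computation takes $M\log^{O(1)}(M/\delta)$ operations in depth $\log^{O(1)}(M/\delta)$.*

*Proof.* After dilation the shift is $O(1)$, so Theorem 3.4 applies to the matrix $B$ of (4.4), by Lemma 4.4. The block of $B^{-1}$ belonging to $v$ is the inverse of the Schur complement of $B$ on $v$. By Lemma 4.3, the corresponding block of $\tilde B^{-1}$ is a preconditioner for the matrix of $a_\sigma$, with condition number $\log^{O(1)}M$.

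Replace $A$ by the matrix $\tilde A$ of Lemma 4.5. Preconditioned Richardson iteration then reaches any energy-norm tolerance $\delta'$ in $\log^{O(1)}(M/\delta')$ steps. The mass matrix is sparse and uniformly well conditioned, and is inverted by Richardson iteration too. Passing between the energy norm and the $L^2$ norm costs only a power of $M$. It suffices to use tolerances $\delta'=\delta M^{-O(1)}$. ∎

## 5 Time-parallelization and its convergence analysis

Equip $V_h^N$ with the norm $\|W\|_\tau^2=\sum_k\tau_k\|W_k\|^2$. Given $W\in V_h^N$, define $Y_0=0$ and $Y_k=2W_k-Y_{k-1}$, and set

$$
(\mathcal DW)_k=(Y_k-Y_{k-1})/\tau_k .
$$

Put $G_k=f_k-\mathcal AU_0$. The scheme (2.1) is equivalent to

$$
(\mathcal D+\mathcal A)W=G,\qquad U_k=U_0+\sum_{i\le k}\tau_i(G_i-\mathcal AW_i),\tag{5.1}
$$

where $W_k=\frac12(U_k+U_{k-1})-U_0$. The operator $\mathcal D$ acts only on the time index, so it commutes with $\mathcal A$. On every partition,

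$$
(\mathcal DW,W)_\tau=\tfrac12\|Y_N\|^2\ge0.\tag{5.2}
$$

**Algorithm 2** (one Peaceman–Rachford cycle). For $\sigma=2^j\lambda_-$, $j=0,\dots,\lceil\log_2(\lambda_+/\lambda_-)\rceil$, do the following.

*Step 1.* Compute $R=(\sigma-\mathcal A)W+G$ concurrently for all time steps.

*Step 2.* For every spatial unknown, solve the scalar recurrence
$$
y_0=0,\qquad y_k=\frac{(2-\sigma\tau_k)y_{k-1}+2\tau_kR_k}{2+\sigma\tau_k}.
$$
Put $Z_k=\frac12(y_k+y_{k-1})$, so that $Z=(\sigma+\mathcal D)^{-1}R$.

*Step 3.* Replace $W$ by $(\sigma+\mathcal A)^{-1}(2\sigma Z-R+G)$ concurrently for all time steps.

**Lemma 5.1.** *No pass through Steps 1–3 increases the error in $\|\cdot\|_\tau$. A full cycle reduces it by a factor of at least 3.*

*Proof.* The solution of (5.1) is a fixed point. Each pass multiplies the error by

$$
(\sigma-\mathcal D)(\sigma+\mathcal D)^{-1}\,(\sigma-\mathcal A)(\sigma+\mathcal A)^{-1}.
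$$

The factor involving $\mathcal D$ is a contraction by (5.2). The factor involving $\mathcal A$ is a contraction because $\mathcal A$ is positive definite. All factors commute. For each eigenvalue $\mu$ of $\mathcal A$, some shift lies in $[\mu,2\mu]$, and for that shift $|\sigma-\mu|/(\sigma+\mu)\le1/3$. ∎

**Proof of Theorem 2.1.** The set-up is that of Proposition 4.6 for the $O(\log M)$ shifts of Algorithm 2, with a tolerance $\delta'$ chosen below. The shifts do not depend on the temporal partition.

Start from $W=0$ and run $k$ cycles, which make $s=O(k\log M)$ passes. By (5.2), the exact solution satisfies $\|W\|_\tau\le\|G\|_\tau/\lambda_-$. We also have

$$
\|\sigma-\mathcal A\|\lesssim M,\qquad\|(\sigma+\mathcal A)^{-1}\|\lesssim1,\qquad\|2\sigma(\sigma+\mathcal D)^{-1}-I\|\le1 .
$$

Hence the inexact spatial operations perturb one pass by at most $CM\delta'(\|W^{\rm old}\|_\tau+\|G\|_\tau)$. By Lemma 5.1, these perturbations accumulate at most additively. If $sM\delta'$ is small enough, induction shows that the iterates stay bounded by $C\|G\|_\tau$. The final error is then at most

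$$
C(3^{-k}+sM\delta')\|G\|_\tau .
$$

Recover the $U_k$ from (5.1) by a prefix sum. An error in $W$ is amplified by at most $\sqrt T\lambda_+$ in $\max_k\|\cdot\|$. The last application of $\mathcal A$ adds at most $C\sqrt T\delta'\|G\|_\tau$. An error in $G$ is amplified by at most $C\sqrt T M$, and $G$ is obtained from the input by mass-matrix solves and one application of $\mathcal A$. Finally,

$$
\sqrt T\|G\|_\tau\lesssim M\big(\|U_0\|+\sqrt T\|f\|_\tau\big).
$$

So $k=O(\log(M/\delta))$ and $\delta'=(\delta/M)^{O(1)}$ give the stated accuracy.

Each pass consists of $O(N)$ spatial operations, concurrent over the time steps, and $O(M)$ independent scalar recurrences of length $N$. Proposition 4.6 and the prefix algorithm give the bounds on work and depth. ∎

**Remark 5.2.** The same set-up also serves the propagators of MGRIT in [1]. A step of length $\tau$ requires a solve with the shift $\sigma=2/\tau$. For $\sigma\le\lambda_+$, the preconditioner for the nearest shift of Algorithm 2 is suitable. For larger $\sigma$, the mass matrix is suitable. Every fine or coarse propagator therefore costs $M\log^{O(1)}(M/\delta)$ operations. We make no claim about the number of MGRIT iterations.

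## 6 Conclusion

We have shown that the space-time FE scheme for two-dimensional SFDEs with constant coefficients can be solved in nearly linear work and, after the set-up, in polylogarithmic depth. This holds for equal or unequal orders, on every quasi-uniform triangulation and every temporal partition. The proof combines a square-root rank bound, a sparse model of the fractional energy, and a fast multiplication for kernels concentrated on lines.

The result is a complexity theorem. The logarithmic exponent is large, no numerical experiments are reported, and rounding errors are not analyzed. Graded spatial meshes, three space dimensions and a set-up of polylogarithmic depth are not covered.

## References

[1] X. Q. Yue, S. Shu, X. W. Xu, W. P. Bu and K. J. Pan, Parallel-in-time with fully finite element multigrid for 2-D space-fractional diffusion equations, arXiv:1805.06688.

[2] R. D. Falgout, S. Friedhoff, Tz. V. Kolev, S. P. MacLachlan and J. B. Schroder, Parallel time integration with multigrid, SIAM J. Sci. Comput. 36 (2014).

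[3] S. Massei, M. Mazza and L. Robol, Fast solvers for two-dimensional fractional diffusion equations using rank structured matrices, arXiv:1804.05522.

[4] M. Donatelli, R. Krause, M. Mazza and K. Trotti, Multigrid preconditioners for anisotropic space-fractional diffusion equations, Adv. Comput. Math. 46 (2020).

[5] X.-M. Gu, Y.-L. Zhao, X.-L. Zhao, B. Carpentieri and Y.-Y. Huang, A note on parallel preconditioning for the all-at-once solution of Riesz fractional diffusion equations, arXiv:2003.07020.

[6] W. Qu, Y.-Y. Huang, S. Hon and S.-L. Lei, A novel fourth-order scheme for two-dimensional Riesz space fractional nonlinear reaction-diffusion equations and its optimal preconditioned solver, arXiv:2405.03143.

[7] Z. Yang, Z. Yuan, Y. Nie, J. Wang, X. Zhu and F. Liu, Finite element method for nonlinear Riesz space fractional diffusion equations on irregular domains, J. Comput. Phys. 330 (2017).

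[8] L. Feng, F. Liu and I. Turner, An unstructured mesh control volume method for two-dimensional space fractional diffusion equations with variable coefficients on convex domains, arXiv:1901.03938.

[9] G. Yu, J. Xu and L. Zikatanov, Analysis of two-level method for anisotropic diffusion equations on aligned and non-aligned grids, arXiv:1105.1173.

[10] G. A. Wimmer, B. S. Southworth, T. J. Gregory and X.-Z. Tang, A fast algebraic multigrid solver and accurate discretization for highly anisotropic heat flux I: open field lines, arXiv:2301.13351.

[11] G. Chávez, G. Turkiyyah, S. Zampini, H. Ltaief and D. Keyes, Accelerated cyclic reduction: a distributed-memory fast solver for structured linear systems, arXiv:1701.00182.

[12] S. Ambikasaran and E. Darve, An $O(N\log N)$ fast direct solver for partial hierarchically semi-separable matrices, J. Sci. Comput. 57 (2013).

[13] M. Bebendorf and W. Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, Numer. Math. 95 (2003).

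[14] M. Bebendorf, Low-rank approximation of elliptic boundary value problems with high-contrast coefficients, arXiv:1410.3717.

[15] I. Arad, A. Kitaev, Z. Landau and U. Vazirani, An area law and sub-exponential algorithm for 1D systems, arXiv:1301.1162.

[16] J. Xu, The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids, Computing 56 (1996).

[17] M. Griebel and P. Oswald, Tensor product type subspace splittings and multilevel iterative methods for anisotropic problems, Adv. Comput. Math. 4 (1995).

[18] L. Greengard and V. Rokhlin, A fast algorithm for particle simulations, J. Comput. Phys. 73 (1987).

[19] D. W. Peaceman and H. H. Rachford, The numerical solution of parabolic and elliptic differential equations, J. Soc. Indust. Appl. Math. 3 (1955).

[20] M. Neumüller and I. Smears, Time-parallel iterative solvers for parabolic evolution equations, SIAM J. Sci. Comput. 41 (2019).

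[21] R. E. Ladner and M. J. Fischer, Parallel prefix computation, J. ACM 27 (1980).
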